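# Minimax Rates for Robust Multi-Source Label Shift under Arbitrary Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled data often come from many sources, each holding a few classes in its own proportions, and some of them unreliable. We ask how accurately such data can be adapted to an unlabeled target under label shift when up to $s$ sources are corrupted. For every table of class counts and every target class proportion, we characterize the local minimax $\ell_1$ error by one explicit functional of the table. No balance condition is imposed. The bounds agree up to constants and a factor of three in $s$, with no logarithms and no hidden dependence on the number of classes. A closely related functional governs target classification, where unlabeled target data can repair exactly one class. The cost of corruption depends on how the label sets of the sources overlap. If a fraction $\epsilon$ of the sources is corrupted and each has $n$ samples from $r$ of many classes, the cost is $\epsilon/\sqrt n+\epsilon/r$ for randomly assigned classes and $\epsilon$ for clustered ones.

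## 1 Introduction

Under *label shift*, all domains share the class-conditional laws $P_1,\dots,P_K$ of the covariate, while the class proportions vary (Saerens et al., 2002; Lipton et al., 2018). Given labeled source data and $N$ unlabeled draws from $Q=\sum_k q_k^*P_k$, one wants to estimate the target proportion $q^*$ and to classify well on the target.

Xu, Qian, Wang and Zou (2025) posed this problem for $m$ sources, of which $s=\epsilon m$ are outliers. They assume that every inlier source has $n$ samples, with a fixed fraction in every class. Up to logarithms, their $\ell_2$ error bound is $\sqrt{\epsilon/n}+\sqrt{K/(mn)}+\sqrt{K/N}$.

That assumption excludes strong label shift between the sources. A clinic sees a few diagnoses, and a phone records a few kinds of objects. In general the data are described by an arbitrary table $(n_{jk})$, where $n_{jk}\ge0$ counts the samples of class $k$ in source $j$. The problem then does not split over classes. One corruption affects every class that a source holds, and the evidence against a source accumulates over those classes.

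We determine the optimal error for every table. For $v\in\mathbb R^K$, put
$$a_j(v)=\Big(\sum_k n_{jk}v_k^2\Big)^{1/2}.$$
Let $\mathcal V_{s,d}$ be the set of $v\in[0,1]^K$ for which some $T\subset[m]$ satisfies
$$\sum_{j\in T}a_j(v)^2\le d,\qquad \sum_{j\notin T}\min\{1,a_j(v)\}\le s,\tag{1}$$
and define
$$\rho_{s,d}(q)=\max_{v\in\mathcal V_{s,d}}\langle q,v\rangle .\tag{2}$$

Here $v_k$ is the size of a perturbation of $P_k$, and $a_j(v)$ is its signal-to-noise ratio in source $j$. An adversary can erase the perturbation from source $j$ at an expected cost of about $\min\{1,a_j(v)\}$ corruptions. The untouched sources $T$ carry too little information to learn a $d$-dimensional perturbation.

Our contributions are the following.

- **Class proportions.** For separated classes, the local minimax $\ell_1$ error at $q$ lies between $\rho_{s,K}(q)+\sqrt{K/N}$ and $\rho_{3s,K}(q)+\sqrt{K/N}$, up to constants. One estimator attains the upper bound at all $q$, and a variant does not need to know $s$.
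- **Classification.** We characterize, in the same sense, the excess target risk of selecting among $2^d$ classifiers. Unlimited unlabeled data remove the largest summand of $\langle q,v\rangle$ in (2), and nothing more.
- **Explicit rates.** For balanced sources, $\sqrt{\epsilon/n}$ improves to $\epsilon/\sqrt n$. For skewed sources, the additional cost is at most of order $\epsilon\lambda$, where $\lambda$ is the squared maximal correlation between source and label. With many randomly assigned classes, skew costs nothing exactly when each source holds at least order $\sqrt n$ of them.

### 1.1 Related Work

*Learning from untrusted batches* began with Qiao and Valiant (2018), who found the rate $\epsilon/\sqrt n$ for batches of a common size and nearly common law. Chen et al. (2020) and Jain and Orlitsky (2020) gave efficient algorithms. The closest result on unequal batches is by Ng, Berrett and Yu (2026). They determine, up to polylogarithmic factors, the rate for a univariate Gaussian mean with unequal batch sizes and privacy budgets. This corresponds to a table with one column. Hu and Reingold (2021) allow missing coordinates, provided each coordinate is observed sufficiently more often than the number of outliers. We know of no earlier characterization for general tables.

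*Byzantine-robust learning* usually measures heterogeneity by a bound on the dispersion of the clients and studies the worst case under that bound (Karimireddy et al., 2022; Allouah et al., 2023; Tian et al., 2026). Bao et al. (2024) exploit label skew, using clean labeled server data from every class. Our bounds hold table by table and need no trusted labels.

*Several of our tools are classical.* Xu et al. (2025) screen sources by excess risks. We clip excess risks, as in Huber's (1965) censored likelihood ratio test, and build estimators from tests, as in Birgé (2006). Our residuals are a logistic version of those of Dunn and Smyth (1996). The lower bounds combine Assouad's method with the total variation argument of robust statistics (see Chen et al., 2018). Enumerating discretized marginal gains, which we use to avoid logarithms, is familiar in submodular optimization (e.g., Ene and Nguyen, 2019).

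### 1.2 Structure and Notation

Section 2 describes the procedures, Section 3 states the main results, and Section 4 evaluates them on examples. Section 5 lists what remains open. Proofs are in the Appendix.

Throughout, $K\ge2$, $\triangle_K$ is the probability simplex, and $M=\sum_{j,k}n_{jk}$. Absolute values and inequalities of vectors are coordinatewise. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute unless stated otherwise. We write $\widehat Q$ for the empirical law of the target sample. The set $\mathcal V_{s,d}$ is compact, and it contains $w$ whenever $0\le w\le v\in\mathcal V_{s,d}$.

## 2 Methodology

The table is fixed. Before corruption, source $j$ holds $n_{jk}$ draws from $P_k$ for each $k$, and all source and target draws are independent. An *adversary with budget $s$* sees everything, selects at most $s$ sources, and replaces their covariates arbitrarily. The target sample is not corrupted.

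This covers the model of Xu et al. (2025), including outlier sources with false labels. In that model one conditions on all reported labels and uses the observed table. Appendix B treats a weaker and a stronger adversary.

### 2.1 Confidence Regions for Class-Conditional Means

For $g:\mathcal X\times[K]\to[0,1]$, let $\theta(g)\in[0,1]^K$ have entries $\theta_k(g)=\mathbb E_{P_k}g(X,k)$. We construct a confidence region for $\theta(g)$. Fix $d\ge K$ and set
$$\lambda_0=10^{-9},\qquad a_0=12800,\qquad L=36d/\lambda_0,\qquad t=L/s,$$
with $t=\infty$ if $s=0$. The constants are not optimized.

**Residuals.** Give each source observation $(X,k)$ two independent uniform variables $U,U'$ on $(0,1)$. Let $p(x)=(1+2x)/4$ and $Z=\mathbb 1\{U'\le p(g(X,k))\}$. For $x\in[0,1]$, define
$$R(x)=\begin{cases}\frac32\operatorname{logit}\big(1-p(x)U\big),&Z=1,\\[2pt] \frac32\operatorname{logit}\big((1-p(x))U\big),&Z=0.\end{cases}$$
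Write $R_{jki}$ for the residual of observation $i$ of class $k$ in source $j$. It decreases in $x$. For a clean observation it is exactly symmetric at $x=\theta_k(g)$, so small cells of the table need no normal approximation.

**Clipped excess risks.** Let $\psi_t$ denote truncation to $[-t,t]$. For a candidate $\vartheta\in[0,1]^K$ and a direction $v$, put
$$\mathcal E(v,\vartheta)=\sum_{j=1}^m\psi_t\Big(\sum_{k,i}v_kR_{jki}(\vartheta_k)-\tfrac12a_j(v)^2\Big).\tag{3}$$
The argument of $\psi_t$ equals $\frac12\sum_{k,i}\{R_{jki}^2-(R_{jki}-v_k)^2\}$, an excess squared loss in source $j$.

**Directions.** Let $\varphi_t(a)=\min\{a^2,ta,t\}$, with $\varphi_\infty(a)=a^2$, and let
$$F(v)=\sum_j\varphi_t\big(a_j(v)/a_0\big).$$
The next lemma shows that $2^{O(K)}$ directions suffice, however many scales the table contains.

**Lemma 1.** *There is a set $\mathcal N\subset[-1,1]^K$, depending only on the table and on $(s,d)$, with the following properties.*

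1. *It has at most $2^{7K}$ elements and is invariant under changes of coordinate signs.*
2. *$F(v)=\frac52L$ for all $v\in\mathcal N$.*
3. *If $w\in[-1,1]^K$ and $F(w)\ge3L$, then $|v|\le|w|$ for some $v\in\mathcal N$.*

The confidence region is the compact set
$$\mathcal A_s(g)=\{\vartheta\in[0,1]^K:\ \mathcal E(v,\vartheta)\le0\text{ for all }v\in\mathcal N\}.$$
The procedures below return an arbitrary value if a feasible set is empty.

### 2.2 Robust Estimation of the Target Class Proportion

Let $\mathcal G$ be a finite family of functions $\mathcal X\to[0,1]$, chosen independently of the data. Define
$$\widehat q\in\arg\min_{q\in\triangle_K}D(q),\qquad D(q)=\max_{g\in\mathcal G}\ \max_{\vartheta\in\mathcal A_s(g)}\big|\langle q,\vartheta\rangle-\widehat Qg\big|.\tag{4}$$

For unknown $s$ we use a rule in the style of Lepski (1991). Given a norm $\|\cdot\|$, call an array $(\vartheta(g))_{g\in\mathcal G}$ *$\kappa$-separated* if
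$$\max_{g\in\mathcal G}|\langle u,\vartheta(g)\rangle|\ge\kappa\|u\|\quad\text{whenever }\textstyle\sum_ku_k=0 .$$
Let $\mathcal S=\{0,1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$. Find the smallest $\widehat s\in\mathcal S$ for which some $\kappa$-separated array satisfies $\vartheta(g)\in\mathcal A_{s'}(g)$ for all $g$ and all $s'\ge\widehat s$ in $\mathcal S$. With this array, let
$$\widehat q_{\rm ad}\in\arg\min_{q\in\triangle_K}\max_{g\in\mathcal G}\big|\langle q,\vartheta(g)\rangle-\widehat Qg\big|.$$

### 2.3 Construction of Robust Classifiers

Let $\mathcal H$ be a finite set of classifiers, and let $\bar q\in\triangle_K$ be any estimate of $q^*$. For $h\in\mathcal H$, put $g_{h,0}(x,k)=\mathbb 1\{h(x)=k\}$ and $g_{h,l}(x,k)=\mathbb 1\{h(x)=l\}$ for $l\in[K]$.

Consider the matrices $\Gamma\in[0,1]^{K\times K}$ whose diagonal lies in $\mathcal A_s(g_{h,0})$ and whose $l$th column lies in $\mathcal A_s(g_{h,l})$ for each $l$. Among them, let $\widehat\Gamma(h)$ minimize
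$$\max_l\Big|\sum_k\bar q_k\Gamma_{kl}-\widehat Q(h=l)\Big|.$$
Select the classifier $\widehat h$ that maximizes $\sum_k\bar q_k\widehat\Gamma_{kk}(h)$.

## 3 Theory

All upper bounds rest on the following theorem. It assumes nothing about the table or the laws $P_k$.

**Theorem 1.** *Let $d\ge K$, and fix at most $e^{2d}$ functions $g$. With probability at least $1-e^{-2d}$, for each of these functions and every corruption of at most $s$ sources,*
$$\theta(g)\in\mathcal A_s(g)\qquad\text{and}\qquad|\vartheta-\theta(g)|\in C_0\mathcal V_{3s,d}\quad\text{for all }\vartheta\in\mathcal A_s(g).$$
*Here $C_0$ is an absolute constant.*

Estimating $q^*$ also requires identifiability.

**Assumption 1.** *The array $(\theta(g))_{g\in\mathcal G}$ is $\kappa$-separated.*

The main example is the *black-box setting* of Lipton et al. (2018). A fixed predictor $f:\mathcal X\to[K]$ is given, $\mathcal G=\{\mathbb 1\{f\in B\}:B\subset[K]\}$, and the norm is $\ell_1$. Assumption 1 then bounds the conditioning of the confusion matrix of $f$, and one may take $d=K$. Section 4.1 treats kernels.

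**Theorem 2.** *Suppose that Assumption 1 holds, $d\ge K$ and $|\mathcal G|\le e^{2d}$. Each of the following holds with probability at least $1-e^{-d}$.*

*(i) The estimator (4), which does not use $\kappa$, satisfies*
$$\|\widehat q-q^*\|\le\frac C\kappa\Big(\rho_{3s,d}(q^*)+\sqrt{d/N}\Big).$$

*(ii) If also $d\ge\log(\log_2m+4)$, then $\widehat q_{\rm ad}$, which does not use $s$, satisfies the same bound with $6s$ in place of $3s$.*

The lower bound holds for every table and in a small neighborhood of every $q$.

**Theorem 3.** *Consider the black-box setting with $\mathcal X=[K]$, $f$ the identity, and $0<\kappa\le1/8$. Fix any table, $s$, $N$ and $q\in\triangle_K$. Put*
$$\delta=\min\Big\{1,\frac{\rho_{s,K}(q)+\sqrt{K/N}}{\kappa}\Big\},\qquad\mathcal Q=\{q'\in\triangle_K:\ q'_k\le q_k+\delta/K\text{ for all }k\}.$$
*For every estimator $\widehat q$ there are $q^*\in\mathcal Q$, laws satisfying Assumption 1, and an adversary with budget $s$ such that $\Pr(\|\widehat q-q^*\|_1\ge c\delta)\ge1/5$.*

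Define the local minimax risk $\mathcal R_s(q)$ as the infimum of those $x$ for which some estimator has $\Pr(\|\widehat q-q^*\|_1\ge x)<1/5$ throughout the class in Theorem 3.

**Corollary 1.** *For every table and every $q$,*
$$c\min\Big\{1,\frac{\rho_{s,K}(q)+\sqrt{K/N}}\kappa\Big\}\le\mathcal R_s(q)\le C_\kappa\min\Big\{1,\frac{\rho_{3s,K}(q)+\sqrt{K/N}}\kappa\Big\}.$$
*One may always take $C_\kappa=C/\kappa$. If $\min_kq_k\ge1/(2K)$, one may take $C_\kappa=C$.*

Some slack in $s$ is needed for this formula. With $2s$ very large sources that hold all classes, no estimator can tell which half is corrupted, although $\rho_{2s-1,K}$ is nearly zero. So the factor three cannot be replaced by a number below two. In Corollaries 3 and 4 the slack affects only constants.

For classification, let $\operatorname{err}(h)=\sum_kq_k^*P_k(h\ne k)$, and define
$$\rho^\circ_{s,d}(q)=\max_{v\in\mathcal V_{s,d}}\Big\{\langle q,v\rangle-\max_kq_kv_k\Big\},\qquad\widetilde\rho_{s,d}(q)=\min\Big\{\rho_{s,d}(q),\ \rho^\circ_{s,d}(q)+\sqrt{d/N}\Big\}.$$

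**Theorem 4.** *Fix any table and an integer $d\ge K$.*

*(i) If $|\mathcal H|\le2^d$, then with probability at least $1-e^{-d}$,*
$$\operatorname{err}(\widehat h)-\min_{h\in\mathcal H}\operatorname{err}(h)\le C\big(\widetilde\rho_{3s,d}(q^*)+\|\bar q-q^*\|_1\big).$$

*(ii) There is a class $\mathcal H$ of size $2^d$ with the following property. For every $q^*$ and every rule that selects a member of $\mathcal H$, even with $q^*$ known, some laws $P_k$ and some adversary with budget $s$ force excess risk at least $c\,\widetilde\rho_{s,d}(q^*)$ with probability at least $1/5$.*

Thus $\widetilde\rho$ is the optimal rate when $q^*$ is known, and Theorem 2 bounds the additional price of estimating it. As $N\to\infty$, the rate decreases to $\rho^\circ$. The identity $Q=\sum_kq_k^*P_k$ recovers any one class from the others, but errors in two classes can cancel in it.

## 4 Examples

In this section $\epsilon=s/m$.

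### 4.1 Balanced Sources

Consider the setting of Xu et al. (2025) with a Gaussian kernel $\mathcal K$. Let $\lambda_{\min}>0$ be the smallest eigenvalue of $\mathbf A=(\mathbb E_{P_k\otimes P_l}\mathcal K)_{k,l}$, or a known lower bound on it.

**Corollary 2.** *Suppose that $\epsilon\le1/8$ and that $n_{jk}\ge n\psi$ for all inlier sources $j$ and all $k$. Let $d=C(K+\log(1/\lambda_{\min}))$. With $\mathcal G$ a family of random Fourier features, and with probability at least $1-2e^{-d}$,*
$$\|\widehat q-q^*\|_2\lesssim\frac1{\sqrt{\lambda_{\min}}}\bigg\{\|q^*\|_2\Big(\frac\epsilon{\sqrt{n\psi}}+\sqrt{\frac d{mn\psi}}\Big)+\sqrt{\frac dN}\bigg\}.$$

The term $\sqrt{\epsilon/(n\psi)}$ in their bound is therefore not optimal. Their assumption that the robust weights are locally constant is not needed here.

### 4.2 Skewed Sources

Suppose that every source has $n$ samples. Write $p_j=(n_{jk}/n)_k$ and $\bar p=m^{-1}\sum_jp_j$. Let $\lambda\in[0,1]$ be the smallest number such that
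$$\frac1m\sum_j\langle p_j-\bar p,v\rangle^2\le\lambda\sum_k\bar p_kv_k^2\qquad\text{for all }v.$$
This is the squared maximal correlation between the source and the label of a random observation.

**Proposition 1.** *If $\epsilon\le1/2$ and $q\le W\bar p$, then*
$$\rho_{s,d}(q)\le4W\Big(\frac\epsilon{\sqrt n}+\epsilon\lambda+\sqrt{\frac d{mn}}\Big).$$

This bound is sharp for two standard partitions.

**Corollary 3.** *Let $q$ be uniform, $\kappa=1/8$ and $r/K\le\epsilon\le1/6$. Suppose that each source has $n/r$ samples from each of $r$ classes.*

*(i) If the label sets are independent uniform $r$-subsets and $m\ge CK\log K$, then with probability at least $1-1/K$ over the table,*
$$\mathcal R_s(q)\asymp\min\Big\{1,\ \frac\epsilon{\sqrt n}+\frac\epsilon r+\sqrt{\frac K{mn}}+\sqrt{\frac KN}\Big\}.$$
*The lower bound holds for every assignment of label sets.*

*(ii) If the classes form $K/r$ disjoint groups, each held by $mr/K$ sources, then*
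$$\mathcal R_s(q)\asymp\min\Big\{1,\ \epsilon+\sqrt{\frac K{mn}}+\sqrt{\frac KN}\Big\}.$$

Each source is equally skewed in the two cases. Their contamination terms nevertheless differ by a factor of $\min\{r,\sqrt n\}$.

### 4.3 Tables Defined by Graphs

The combinatorial form of (2) cannot be avoided. Take a simple graph with $K$ edges. Let its vertices be the sources and its edges the classes. Set $n_{jk}=K^3$ if $j$ is an endpoint of $k$, and $n_{jk}=0$ otherwise. Let $E_s$ be the largest number of edges spanned by at most $s$ vertices.

**Corollary 4.** *For uniform $q$, $\kappa=1/8$, $N=K^3$ and $s\ge2$, we have $\mathcal R_s(q)\asymp E_s/K$.*

Under the Exponential Time Hypothesis, no polynomial-time algorithm approximates $E_s$ within any constant factor (Manurangsi, 2017). The same is therefore true of the minimax risk.

## 5 Concluding Remarks

The set $\mathcal V_{s,d}$ determines the difficulty of label shift adaptation from untrusted sources, for both proportions and classifiers. Three questions remain open.

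First, our procedures search over exponentially many directions in $K$. We do not know whether the rate is attainable in polynomial time for every table. Corollary 4 concerns evaluating the risk and does not rule this out.

Second, the general lower bounds use an adaptive adversary. For an outlier set fixed in advance, Appendix B gives a lower bound that is sharp in Corollaries 3 and 4, but we do not characterize every table.

Third, Theorem 4(ii) concerns rules that select from $\mathcal H$. Rules that may output other classifiers could do better on some tables.

# Appendix

## A Proof of Theoretical Results

### A.1 Proof of Lemma 1

For $x\in[0,1]^K$, let $H(x)=F(\sqrt{x_1},\dots,\sqrt{x_K})$. Each summand of $H$ is a continuous, nondecreasing, concave function of $\sum_kn_{jk}x_k$, and $H(0)=0$. Hence the gain from raising one coordinate does not increase when the other coordinates are raised.

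Put $\eta=L/(2K)$. For each sequence of integers $0\le I_1\le\dots\le I_K=5K$, define $y_1,\dots,y_K$ in turn: $y_k$ is the smallest number in $[0,1]$ with
$$H(y_1,\dots,y_k,0,\dots,0)=\eta I_k.$$
Discard the sequence if some $y_k$ does not exist. Let $\mathcal N$ consist of all resulting vectors $(\pm\sqrt{y_1},\dots,\pm\sqrt{y_K})$. There are $\binom{6K-1}{K-1}\le2^{6K}$ sequences, so properties 1 and 2 hold.

For property 3, let $x_k=w_k^2$, so that $H(x)\ge3L$. Choose $I_k$ recursively as the largest integer at most $5K$ with
$$\eta I_k\le H(y_1,\dots,y_{k-1},x_k,0,\dots,0).$$
Then $I_k\ge I_{k-1}$, and by continuity $y_k$ exists and satisfies $y_k\le x_k$. It remains to show that $I_K=5K$.

Suppose that $I_K<5K$. By maximality of each $I_k$,
$$H(y_1,\dots,y_{k-1},x_k,0,\dots,0)-H(y_1,\dots,y_k,0,\dots,0)<\eta.$$
Move from $y$ to $x$ one coordinate at a time. When coordinate $k$ is raised, the other coordinates are at least as large as in this display, so the gain is less than $\eta$. Thus $H(x)<\eta I_K+K\eta<3L$, a contradiction. ∎

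### A.2 Properties of the Residuals and the Clipped Excess Risk

**Lemma 2.** *Every residual satisfies $-4\le R'(x)\le-1$. For a clean observation of class $k$, $R(\theta_k(g))$ has a symmetric log-concave density and variance at most $8$, and $\mathbb Ee^{\mu R(\theta_k(g))}\le e^{5\mu^2}$ for $|\mu|\le1/3$.*

*Proof.* Write $p=p(x)\in[1/4,3/4]$. If $Z=1$, then $R'(x)=-\frac34\{p(1-pU)\}^{-1}$. If $Z=0$, the same formula holds with $1-p$ in place of $p$. The expression in braces lies in $[3/16,3/4]$, which proves the first claim.

At $x=\theta_k(g)$ we have $\Pr(Z=1)=p$. The argument of the logit is uniform on $(1-p,1)$ given $Z=1$, and uniform on $(0,1-p)$ given $Z=0$. It is therefore uniform on $(0,1)$, and $\frac23R$ is standard logistic.

The logistic law is symmetric and log-concave, with variance $\pi^2/3$. For $|z|\le1/2$ its moment generating function is
$$\frac{\pi z}{\sin\pi z}=\prod_{i\ge1}(1-z^2/i^2)^{-1}\le e^{2\pi^2z^2/9}.$$
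Take $z=3\mu/2$. ∎

**Lemma 3.** *Let $\xi=\sum_lv_lR_l$, where the $R_l$ are independent clean residuals at the true means, $|v_l|\le1$ and $\sum_lv_l^2=a^2$. For every $t\in(0,\infty]$, the variable $Y=\psi_t(\xi+a^2/2)$ satisfies*
$$\mathbb Ee^{-\lambda_0Y}\le\exp\{-0.9\lambda_0\varphi_t(a/a_0)\}.$$

*Proof.* Assume $a>0$ and put $b=a^2/2$.

*Case $t\ge1000$.* By Jensen's inequality it suffices to prove the bound with $\mu=1/20$ in place of $\lambda_0$. Since $Y\ge\min\{\xi+b,t\}$, Lemma 2 gives
$$\mathbb Ee^{-\mu Y}\le e^{-\mu a^2/4}+e^{-\mu t}\Pr(\xi+b>t).$$
Let $z=\min\{a^2/4,t\}$, so that $z\ge\varphi_t(a/a_0)$.

If $a^2\ge560$, then $z\ge140$, and the right side is at most $2e^{-\mu z}\le e^{-0.9\mu z}$.

If $a^2<560$, then $z=a^2/4$ and $t-b\ge720$. By Chebyshev's inequality the right side is at most $e^{-\mu z}(1+8a^2/720^2)\le e^{-0.9\mu z}$.

*Case $t<1000$.* Convolution preserves symmetry and log-concavity, so $G(x)=\Pr(|\xi|<x)$ is concave on $[0,\infty)$. Also $G(x)\ge1-8a^2/x^2$. In particular $G(4a)\ge1/2$, and hence $G(x)\ge\frac12\min\{1,x/(4a)\}$.

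By symmetry of $\xi$,
$$\mathbb EY=\int_0^b\Pr(|\xi+y|<t)\,dy=\int_0^t\Pr(|\xi-y|<b)\,dy.$$
The first formula follows by differentiating in $b$, and the second by integrating the two tails of $Y$. With $\ell=\min\{b,t\}$ and $u=\max\{b,t\}$, concavity gives
$$\mathbb EY\ge\int_0^\ell G(u-y)\,dy\ge\ell\Big(1-\frac\ell{2u}\Big)G(u)\ge\frac14\min\Big\{\frac{a^2}2,\,t,\,\frac{at}8\Big\}\ge\frac{\varphi_t(a)}{32}.\tag{5}$$

If $a\ge400$, then $\ell=t$ and $u=b\ge80000$, so the second lower bound in (5) is at least $0.99t$. If $a<400$, then $\varphi_t(a/a_0)\le\varphi_t(a/400)/32\le\varphi_t(a)/32$. In both cases $\mathbb EY\ge0.99\,\varphi_t(a/a_0)$.

For $a\le1$ we have $\mathbb EY^2\le\min\{9a^2,t^2\}\le9\varphi_t(a)$. For $a>1$ we have $\mathbb EY^2\le t^2\le10^6\min\{1,t\}\le10^6\varphi_t(a)$. By (5), $\mathbb EY^2\le3.2\cdot10^7\,\mathbb EY$. Since $|\lambda_0Y|\le1$,
$$\mathbb Ee^{-\lambda_0Y}\le1-\lambda_0\mathbb EY+\lambda_0^2\mathbb EY^2\le\exp(-0.96\lambda_0\mathbb EY).$$
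The claim follows. ∎

### A.3 Proof of Theorem 1

Fix $g$ and write $\theta=\theta(g)$. Using the clean data, define
$$S(v)=\sum_j\psi_t\Big(\sum_{k,i}v_kR_{jki}(\theta_k)+\tfrac12a_j(v)^2\Big).$$
The summands are independent. For $v\in\mathcal N$, Lemma 3 and Markov's inequality give
$$\Pr(S(v)\le2L+1)\le\exp\{\lambda_0(2L+1)-0.9\lambda_0F(v)\}=e^{\lambda_0-9d}.$$
There are at most $2^{7K}e^{2d}$ pairs $(v,g)$, and $7\log2<4.9$. Hence, with probability at least $1-e^{-2d}$, we have $S(v)>2L+1$ for all of them. Work on this event.

Corruption changes at most $s$ summands of (3), each by at most $2t$. It therefore changes $\mathcal E$ by at most $2L$. On clean data, $\mathcal E(v,\theta)=-S(-v)<-2L$ for every $v\in\mathcal N$. So $\theta\in\mathcal A_s(g)$ after any corruption.

Now suppose that $F(\theta-\vartheta)\ge3L$. By Lemma 1, some $v\in\mathcal N$ satisfies $|v|\le|\theta-\vartheta|$ and $v_k(\theta_k-\vartheta_k)\ge0$ for all $k$. The slope bound in Lemma 2 gives
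$$v_kR_{jki}(\vartheta_k)\ge v_kR_{jki}(\theta_k)+v_k^2.$$
Since $\psi_t$ is nondecreasing, $\mathcal E(v,\vartheta)\ge S(v)>2L$ on clean data. So $\vartheta\notin\mathcal A_s(g)$ after any corruption.

Thus, for $\vartheta\in\mathcal A_s(g)$, the vector $w=|\vartheta-\theta|/a_0$ satisfies $\sum_j\varphi_t(a_j(w))<3L$. Let $T$ be the set of $j$ with $\varphi_t(a_j(w))=a_j(w)^2$. For every other $j$, the summand equals $t\min\{1,a_j(w)\}$. Therefore
$$\sum_{j\in T}a_j(w)^2\le3L,\qquad\sum_{j\notin T}\min\{1,a_j(w)\}\le3s.$$
(If $s=0$, then $T=[m]$.) It follows that $\sqrt{d/(3L)}\,w\in\mathcal V_{3s,d}$. Take $C_0=a_0\sqrt{108/\lambda_0}$. ∎

### A.4 Proof of Theorem 2 and Theorem 4(i)

For any fixed family of at most $e^{2d}$ functions $\mathcal X\to[0,1]$, Hoeffding's inequality gives
$$\max_g|\widehat Qg-Qg|\le2\sqrt{d/N}\tag{6}$$
with probability at least $1-e^{-2d}$. Recall that $Qg=\langle q^*,\theta(g)\rangle$.

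*Theorem 2(i).* On the events of (6) and Theorem 1, $D(q^*)\le C_0\rho_{3s,d}(q^*)+2\sqrt{d/N}$. Since $\theta(g)\in\mathcal A_s(g)$,
$$\kappa\|\widehat q-q^*\|\le\max_g|\langle\widehat q,\theta(g)\rangle-Qg|\le D(\widehat q)+2\sqrt{d/N}\le C_0\rho_{3s,d}(q^*)+4\sqrt{d/N}.$$

*Theorem 2(ii).* Apply Theorem 1 for each budget in $\mathcal S$. Together with (6), the failure probability is at most $(\log_2m+4)e^{-2d}\le e^{-d}$.

Let $\bar s\le2s$ be the smallest element of $\mathcal S$ that is at least $s$. The true array is feasible at $\bar s$. So $\widehat s\le\bar s$, and the selected array satisfies $\vartheta(g)\in\mathcal A_{\bar s}(g)$. Its separation and the definition of $\widehat q_{\rm ad}$ give
$$\kappa\|\widehat q_{\rm ad}-q^*\|\le2\max_g|\langle q^*,\vartheta(g)\rangle-\widehat Qg|\le2C_0\rho_{6s,d}(q^*)+4\sqrt{d/N}.$$

*Theorem 4(i).* There are at most $(K+1)2^d\le e^{2d}$ functions $g_{h,l}$. Apply Theorem 1 to all of them, and (6) to those with $l\ge1$. Put $\Delta=\|\bar q-q^*\|_1$.

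For each $h$, the true matrix $\Gamma_{kl}=P_k(h=l)$ is feasible, with objective at most $\Delta+2\sqrt{d/N}$. Hence $E=\widehat\Gamma(h)-\Gamma$ satisfies, for every $l$,
$$\Big|\sum_kq_k^*E_{kl}\Big|\le3\Delta+4\sqrt{d/N}.$$
Each column of $|E|$ lies in $C_0\mathcal V_{3s,d}$. So the terms $q_k^*|E_{kl}|$ in that column, other than the largest, sum to at most $C_0\rho^\circ_{3s,d}(q^*)$. By the last display, every term satisfies
$$q_k^*|E_{kl}|\le C_0\rho^\circ_{3s,d}(q^*)+3\Delta+4\sqrt{d/N}.$$

The diagonal of $|E|$ also lies in $C_0\mathcal V_{3s,d}$. Using this bound for its largest term, we obtain
$$\sum_kq_k^*|E_{kk}|\le\min\Big\{C_0\rho_{3s,d}(q^*),\ 2C_0\rho^\circ_{3s,d}(q^*)+3\Delta+4\sqrt{d/N}\Big\}.$$
The estimated accuracy of each $h$ errs by at most this amount plus $\Delta$. The excess risk of $\widehat h$ is at most twice that error. ∎

### A.5 Assouad's Method with Corrupted Sources

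**Lemma 4.** *Let $v$ and $T$ satisfy the second inequality in (1). Consider models indexed by $\sigma\in\{\pm1\}^b$. Let $\Pi_j^\sigma$ be the clean law of source $j$, and $\Pi_0^\sigma$ the law of the target sample. Suppose that:*

*(a) there are laws $\Pi_j^\circ$ with $\mathrm{TV}(\Pi_j^\sigma,\Pi_j^\circ)\le a_j(v)/20$ for all $j\in[m]$ and all $\sigma$;*

*(b) $\sum_{j\in T\cup\{0\}}\mathrm{KL}(\Pi_j^\sigma\|\Pi_j^{\sigma'})\le0.08$ whenever $\sigma$ and $\sigma'$ differ in one coordinate.*

*Then there are adversaries with budget $s$ against which every estimator of $\sigma$, for some $\sigma$, errs in at least $b/5$ coordinates with probability at least $1/5$.*

*Proof.* For each $j\notin T$ independently, couple the clean data maximally with a draw from $\Pi_j^\circ$, and substitute that draw. Call the result the ideal data.

Let $u\le s$ be the number of $j\notin T$ with $a_j(v)\ge1$. Among the other sources, the expected number that change is at most $(s-u)/20$. By Markov's inequality, at most $s$ sources change with probability at least $19/20$. The adversary outputs the ideal data on this event and the clean data otherwise.

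By (b) and Pinsker's inequality, the ideal laws at neighboring $\sigma$ are within total variation $0.2$. Under a uniform prior and ideal data, each coordinate is therefore misestimated with probability at least $0.4$. The fraction of wrong coordinates lies in $[0,1]$ and has mean at least $0.4$, so it is at least $1/5$ with probability at least $1/4$. Passing to the actual data loses at most $1/20$. ∎

Below we take $\gamma=1/40$. We use $\mathrm{KL}\le\chi^2$, additivity of KL, and Pinsker's inequality without further comment. The point mass at $k$ is $\mathbf e_k$.

### A.6 Proof of Theorem 3 and Corollary 1

Let $v$ attain $\rho=\rho_{s,K}(q)$, with $T$ as in (1). Put $\eta=\gamma\delta/48$, so that
$$4\kappa\eta\le\gamma\big(\rho+\sqrt{K/N}\big)/12.\tag{7}$$

**Construction for $K\ge3$.** Let $b=\lfloor K/3\rfloor\ge K/5$. Let $B$ consist of the $2b$ classes with the smallest values of $q_kv_k$, and let $A$ be its complement. Then $\sum_{k\in A}q_kv_k\ge\rho/3$.

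Let $\pi$ be uniform on $B$, and split $B$ into $b$ pairs. Let $z_\sigma$ equal $\sigma_i/(2b)$ and $-\sigma_i/(2b)$ on the two members of pair $i$, and zero on $A$. For $\alpha\in[0,1]$ to be chosen, put $w=\alpha\gamma v\mathbb 1_A$ and
$$P_k^\sigma=\begin{cases}\frac12(\mathbf e_k+\pi+w_kz_\sigma),&k\in A,\\ 4\kappa\mathbf e_k+(1-4\kappa)\pi,&k\in B,\end{cases}\qquad q^\sigma=(1-\eta)q+\eta(\pi-z_\sigma).$$
These are probability vectors. Also $q_k^\sigma\le q_k+\eta/b\le q_k+\delta/K$, so $q^\sigma\in\mathcal Q$.

**Separation.** Let $\sum_ku_k=0$ and $y=\sum_ku_kP_k^\sigma$. Then $y_A=u_A/2$ and
$$y_B=4\kappa u_B-\big(\tfrac12-4\kappa\big)\Big(\sum_{k\in A}u_k\Big)\pi+\tfrac12\langle w,u\rangle z_\sigma.$$
Hence
$$4\kappa\|u\|_1\le\|y_B\|_1+\|u_A\|_1\le2\|y\|_1.$$
Since $\max_g|\langle u,\theta(g)\rangle|=\|y\|_1/2$, Assumption 1 holds.

**The target law.** We have $Q^\sigma=Q^\circ-\zeta z_\sigma$, where $Q^\circ$ does not depend on $\sigma$ and
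$$\zeta=4\kappa\eta-\tfrac12(1-\eta)\langle q,w\rangle.$$
The subtracted term is zero at $\alpha=0$ and at least $\gamma\rho/12$ at $\alpha=1$. By (7), we can choose $\alpha$ so that $0\le\zeta\le\gamma\sqrt{K/N}/12$.

**The conditions of Lemma 4.** Define $P_k^\circ$ by replacing $z_\sigma$ with zero, and let $\Pi_j^\circ$ be the corresponding product law. Then $\chi^2(P_k^\sigma\|P_k^\circ)=w_k^2/2$. So $\mathrm{TV}(\Pi_j^\sigma,\Pi_j^\circ)\le\gamma a_j(v)/2$, which gives (a).

All $P_k^\sigma$ and $Q^\sigma$ dominate $\pi/4$. For neighboring $\sigma,\sigma'$ this gives
$$\chi^2(P_k^\sigma\|P_k^{\sigma'})\le4w_k^2/b,\qquad\chi^2(Q^\sigma\|Q^{\sigma'})\le16\zeta^2/b.$$
Since $\sum_{j\in T}a_j(v)^2\le K$, the sum in (b) is at most $(4+\frac19)\gamma^2K/b\le21\gamma^2<0.08$.

Flipping $\sigma_i$ moves $q^\sigma$ by $2\eta/b$ in $\ell_1$, on pair $i$ only. Decode each $\sigma_i$ from $\widehat q$ by the nearer candidate on that pair. Each wrong coordinate contributes at least $\eta/b$ to $\|\widehat q-q^\sigma\|_1$. By Lemma 4, the error is at least $\eta/5$ with probability at least $1/5$.

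**The case $K=2$.** Assume $q_1v_1\ge\rho/2$. Choose first coordinates $q^+=q^-+\eta$, with $q^-=q_1$ if $q_1\le1/2$ and $q^+=q_1$ otherwise. Both proportions lie in $\mathcal Q$, and $q^-\ge q_1/2$. For $w\in[0,\gamma v_1]$, set
$$P_2^\pm(\{1\})=\tfrac14,\qquad P_1^+(\{1\})=\tfrac14+2\kappa,\qquad P_1^-(\{1\})=\tfrac14+2\kappa+w.$$
Both models satisfy Assumption 1. Their target probabilities differ by $\zeta=2\kappa\eta-wq^-$. By (7), some $w$ gives $0\le\zeta\le\gamma\sqrt{2/N}/24$.

All these probabilities lie in $[1/4,3/4]$, so each $\chi^2$ divergence is at most $16/3$ times the squared difference. With $\Pi_j^\circ=\Pi_j^+$, the distance in (a) is at most $2\gamma a_j(v)$, and the sum in (b) is at most $12\gamma^2$. Lemma 4 with $b=1$ completes the proof of Theorem 3.

**Corollary 1.** The lower bound is Theorem 3. For the upper bound, apply Theorem 2(i) with $d=K$, noting that $e^{-K}<1/5$ and that the error never exceeds $2$. Every $q'\in\mathcal Q$ satisfies $\rho_{3s,K}(q')\le\rho_{3s,K}(q)+\delta$. If $\min_kq_k\ge1/(2K)$, then $q'\le3q$, and so $\rho_{3s,K}(q')\le3\rho_{3s,K}(q)$. ∎

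### A.7 Proof of Theorem 4(ii)

Write $q=q^*$, and abbreviate the three functionals at $(s,d,q)$ by $\rho,\rho^\circ,\widetilde\rho$. For $v\in\mathcal V_{s,d}$, write $c_k=q_kv_k$ and $c_A=\sum_{k\in A}c_k$. We first find $v$ and disjoint nonempty sets $A,B$ with
$$c_A+c_B\ge\widetilde\rho/2,\qquad0\le c_A-c_B\le\sqrt{d/N}.\tag{8}$$

If $\rho^\circ\ge\widetilde\rho/2$, take $v$ attaining $\rho^\circ$. Sort the $c_k$ in decreasing order and assign the classes alternately to $A$ and $B$. Then $c_A\ge c_B\ge\rho^\circ/2$. Scale $v$ down on $A$ until $c_A=c_B$.

If $\rho^\circ<\widetilde\rho/2$, then $\sqrt{d/N}>\widetilde\rho/2$. A vector attaining $\rho$ has a coordinate $k$ with $c_k\ge\rho-\rho^\circ>\widetilde\rho/2$. Keep only that coordinate, and scale it so that $c_k=\widetilde\rho/2$. Let $A=\{k\}$, and let $B$ be any other singleton. In both cases (8) holds.

**Construction.** Let $\mathcal X=[K]^2\times[d]\times\{\pm1\}$. For $\tau\in\{\pm1\}^d$, let $h_\tau(k,l,i,z)$ equal $k$ if $z=\tau_i$ and $l$ otherwise. These classifiers form $\mathcal H$.

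Let $\alpha$ and $\beta$ be the probability vectors proportional to $(c_k)$ on $A$ and on $B$. If $c_B=0$, let $\beta$ be the point mass on $B$. Let $\nu$ be uniform on $[d]\times\{\pm1\}$, let $\pi=\alpha\otimes\beta\otimes\nu$, and put $\omega_\sigma(k,l,i,z)=\sigma_iz$. Define
$$P_k^\sigma=\tfrac12\pi+\tfrac12(1+\gamma v_k\omega_\sigma)\,\mathbf e_k\otimes\beta\otimes\nu\quad(k\in A),$$
$$P_l^\sigma=\tfrac12\pi+\tfrac12(1-\gamma v_l\omega_\sigma)\,\alpha\otimes\mathbf e_l\otimes\nu\quad(l\in B).$$
All other classes have law $\pi$. Use a superscript $\circ$ for the laws with $\omega_\sigma$ replaced by zero. The target law is
$$Q^\sigma=Q^\circ+\tfrac\gamma2(c_A-c_B)\,\omega_\sigma\pi,$$
and it dominates $\pi/2$.

**The conditions of Lemma 4.** We have $\chi^2(P_k^\sigma\|P_k^\circ)\le\gamma^2v_k^2/2$, which gives (a). For neighboring $\sigma,\sigma'$,
$$\chi^2(P_k^\sigma\|P_k^{\sigma'})\le\frac{3\gamma^2v_k^2}d,\qquad\chi^2(Q^\sigma\|Q^{\sigma'})\le\frac{2\gamma^2(c_A-c_B)^2}d\le\frac{2\gamma^2}N.$$
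So the sum in (b) is at most $5\gamma^2$.

**The excess risk.** The laws $P_k^\circ$ are symmetric in $z$. Hence, in model $\sigma$, the accuracy of $h_\tau$ is a constant plus $\gamma(c_A+c_B)\langle\sigma,\tau\rangle/(4d)$. Its excess risk is therefore
$$\frac{\gamma(c_A+c_B)}{2d}\,|\{i:\tau_i\ne\sigma_i\}|.$$
By (8) and Lemma 4, this is at least $\gamma\widetilde\rho/20$ with probability at least $1/5$. ∎

### A.8 Proofs for Section 4

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $\Sigma$ be a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $R$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb E\Sigma$. Then $\Sigma\succeq\frac12\mu_{\min}I$ fails with probability at most $Ke^{-\mu_{\min}/(8R)}$, and $\Sigma\preceq2\mu_{\max}I$ fails with probability at most $K(e/4)^{\mu_{\max}/R}$.

**Corollary 2.** Following Rahimi and Recht (2007), write $\mathcal K(x,x')=\mathbb E\cos\langle\omega,x-x'\rangle$ with $\omega$ Gaussian. Draw $J=\lceil8K(d+\log K)/\lambda_{\min}\rceil$ independent frequencies. Let $\mathcal G$ consist of the functions $(1+\cos\langle\omega_i,\cdot\rangle)/2$ and $(1+\sin\langle\omega_i,\cdot\rangle)/2$. Then $|\mathcal G|=2J\le e^{2d}$.

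Let $\mathbf c_i,\mathbf s_i\in\mathbb R^K$ be the class means of the $i$th cosine and sine. The matrix $\mathbf c_i\mathbf c_i^\top+\mathbf s_i\mathbf s_i^\top$ has mean $\mathbf A$ and norm at most $K$. With probability at least $1-e^{-d}$, the sum of these matrices dominates $\frac12J\lambda_{\min}I$. Assumption 1 then holds in $\ell_2$ with $\kappa=\sqrt{\lambda_{\min}}/4$.

Let $v\in\mathcal V_{3s,d}$, with set $T$, and put $a=\sqrt{n\psi}\|v\|_2$. Every inlier has $a_j(v)\ge a$. If $T$ contains at least $m/4$ inliers, then $a\le2\sqrt{d/m}$. Otherwise at least $5m/8$ inliers lie outside $T$, so $\min\{1,a\}\le24\epsilon/5<1$. Therefore
$$\rho_{3s,d}(q)\le\|q\|_2\big(5\epsilon+2\sqrt{d/m}\big)/\sqrt{n\psi}.$$
Apply Theorem 2(i). ∎

**Proposition 1.** Let $v\in\mathcal V_{s,d}$, with set $T$. Put $Y_j=\langle p_j,v\rangle$ and $\mu=\langle\bar p,v\rangle=m^{-1}\sum_jY_j$. By Jensen's inequality, $Y_j\le a_j(v)/\sqrt n$.

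Let $S=\{j\notin T:a_j(v)\ge1\}$, so that $|S|\le s$. By (1) and Cauchy–Schwarz,
$$\frac1m\sum_{j\notin S}Y_j\le\sqrt{\frac d{mn}}+\frac\epsilon{\sqrt n}.$$
Since $v_k^2\le v_k$, we have $m^{-1}\sum_j(Y_j-\mu)^2\le\lambda\mu$. Hence
$$\frac1m\sum_{j\in S}Y_j\le\epsilon\mu+\sqrt{\epsilon\lambda\mu}\le\tfrac34\mu+\epsilon\lambda.$$
Add the two displays, solve for $\mu$, and use $\langle q,v\rangle\le W\mu$. ∎

**Corollary 3.** The constant vector with entries $\epsilon/\sqrt n$ lies in $\mathcal V_{s,0}$. The constant vector with entries $\min\{1,\sqrt{K/(mn)}\}$ lies in $\mathcal V_{0,K}$.

On average a class is held by $mr/K$ sources. So the $\lfloor\epsilon K/r\rfloor$ least widely held classes meet at most $s$ sources. Their indicator lies in $\mathcal V_{s,0}$ and gives $\rho_{s,0}(q)\ge\epsilon/(2r)$. In (ii), the indicator of $\lfloor\epsilon K/r\rfloor$ whole groups gives $\rho_{s,0}(q)\ge\epsilon/2$. Corollary 1 now yields the lower bounds.

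For the upper bounds, apply Proposition 1 with budget $3s$. In (ii), $\bar p=q$ and $\lambda\le1$.

In (i), a binomial Chernoff bound gives $\bar p\ge q/2$, except with probability $Ke^{-mr/(8K)}$. The matrix $(p_j-q)(p_j-q)^\top$ has norm at most $1/r$. Its mean has largest eigenvalue $(K-r)/\{rK(K-1)\}$, which lies between $1/(2rK)$ and $1/(rK)$. So, except with probability $K(e/4)^{m/(2K)}$,
$$\frac1m\sum_j\langle p_j-\bar p,v\rangle^2\le\frac1m\sum_j\langle p_j-q,v\rangle^2\le\frac{2\|v\|_2^2}{rK}\qquad\text{for all }v.$$
On both events, $\lambda\le4/r$ and we may take $W=2$. ∎

**Corollary 4.** The indicator of the edges spanned by $s$ vertices lies in $\mathcal V_{s,0}$, so $\rho_{s,0}(q)\ge E_s/K$.

If $v\in\mathcal V_{3s,K}$, then all but at most $3s$ vertices have $a_j(v)\le\sqrt K$. Every edge with such an endpoint has $v_k\le1/K$. Hence $\rho_{3s,K}(q)\le(E_{3s}+1)/K$.

A random $s$-subset of $3s$ vertices retains each edge with probability $s(s-1)/\{3s(3s-1)\}\ge1/15$. Thus $E_{3s}\le15E_s$, after adding isolated vertices if necessary. Since $E_s\ge1$ and $\sqrt{K/N}=1/K$, Corollary 1 gives the claim. ∎

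## B Additional Discussion on the Contamination Model

**An outlier set fixed in advance.** Suppose that the outlier set is fixed, and that each outlier source has an arbitrary joint law, independent of all other data. Then Theorem 3 holds with $\rho_{s,K}$ replaced by $\rho_{s,0}+\rho_{0,K}$. By Section A.8, the rates in Corollaries 3 and 4 are therefore also minimax in this model.

The term $\rho_{0,K}+\sqrt{K/N}$ is Theorem 3 with $s=0$. For $\rho_{s,0}$, repeat Section A.6 with $v\in\mathcal V_{s,0}$ and $\delta=\min\{1,\rho_{s,0}(q)/\kappa\}$. One can now make $\zeta=0$. Compare the models $\sigma$ and $-\sigma$, whose proportions are $2\eta$ apart in $\ell_1$. Put $\tau_j=\mathrm{TV}(\Pi_j^\sigma,\Pi_j^{-\sigma})\le a_j(v)/10$.

If $a_j(v)\ge1$, make source $j$ an outlier with law $\Pi_j^\circ$. Otherwise, in model $\sigma$, make it an outlier independently with probability $\tau_j/(1+\tau_j)$ and law $(\Pi_j^{-\sigma}-\Pi_j^\sigma)_+/\tau_j$. Do the symmetric thing in model $-\sigma$. In both models this source then has law $\max\{\Pi_j^\sigma,\Pi_j^{-\sigma}\}/(1+\tau_j)$.

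The two models now generate identically distributed data, so in one of them the error is at least $\eta$ with probability at least $1/2$. As in Lemma 4, more than $s$ outliers occur with probability at most $1/10$. Some fixed outlier set of size at most $s$ therefore gives error at least $\eta$ with probability at least $2/5$.

**Labels rewritten after the data are seen.** Suppose that the adversary may also change the labels of its $s$ sources adaptively. If $d\ge K\log(2\log_2M+3)$, a variant of (4) satisfies Theorem 2(i) with $\rho_{5s,d}$ computed from the clean table.

Let $\mathcal D$ be the set of vectors with entries in $\{0\}\cup\{\pm2^{-i}:0\le i\le\log_2M\}$. Let $F$ and $\widetilde F$ be computed from the clean and observed tables, so that $|F-\widetilde F|\le L$. Replace $\mathcal N$ by $\{v\in\mathcal D:\widetilde F(v)\ge\frac72L\}$.

Since $|\mathcal D|\le e^d$, the union bound in Section A.3 covers all $v\in\mathcal D$ with $F(v)\ge\frac52L$, and hence every tested direction. So $\theta$ is accepted.

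For any accepted $\vartheta$, round $\theta-\vartheta$ toward zero to a vector $v\in\mathcal D$. If $v$ were tested, it would reject $\vartheta$. Hence $F(v)<\frac92L$, which gives $|v|\in C\mathcal V_{5s,d}$ as before. Finally, $|\theta-\vartheta|\le2|v|+2/M$ and $\rho_{0,1}(q)\ge M^{-1/2}$. Thus $\langle q,|\theta-\vartheta|\rangle\lesssim\rho_{5s,d}(q)$, and the proof of Theorem 2(i) applies.

## References

Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R. and Rizk, G. (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591.

Bao, W., Wu, J. and He, J. (2024). BOBA: Byzantine-robust federated learning with label skewness. *AISTATS*. arXiv:2208.12932.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

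Chen, S., Li, J. and Moitra, A. (2020). Efficiently learning structured distributions from untrusted batches. *STOC*. arXiv:1911.02035.

Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. *J. Comput. Graph. Statist.* 5.

Ene, A. and Nguyen, H. L. (2019). A nearly-linear time algorithm for submodular maximization with a knapsack constraint. *ICALP*.

Hu, L. and Reingold, O. (2021). Robust mean estimation on highly incomplete data with arbitrary outliers. *AISTATS*. arXiv:2008.08071.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

Jain, A. and Orlitsky, A. (2020). Optimal robust learning of discrete distributions from batches. *ICML*. arXiv:1911.08532.

Karimireddy, S. P., He, L. and Jaggi, M. (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*. arXiv:2006.09365.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

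Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*.

Ng, J. K. C., Berrett, T. B. and Yu, Y. (2026). Federated differential privacy with batch contamination. arXiv:2611.23551.

Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*. arXiv:1711.08113.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Comput.* 14.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

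Xu, C., Qian, C., Wang, Z. and Zou, C. (2025). Robust multi-source domain adaptation under label shift. arXiv:2503.02506.
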